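# Sharp Dwell-Time Asymptotics for Event-triggered Boundary Control of Reaction-Diffusion PDEs with Bounded Time-dependent Reactivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $u_t=\varepsilon u_{xx}+\lambda(t)u$ under Robin actuation, assuming only that $\lambda$ is measurable and $|\lambda|\le D$. Let $D\to\infty$, with $\varepsilon$ fixed and the Robin coefficient bounded below. We prove that the supremal dwell-time with which a causal controller can stabilize all these plants is $\frac{3\pi}{2}\sqrt\varepsilon\,D^{-3/2}(\ln D+O(\ln\ln D))$. The supremal sampling period of a causal periodic controller is asymptotically half of this. The dwell-time is attained, to the stated accuracy, by a self-triggered state feedback that does not use $\lambda$ and gives global $L^2$-exponential stability with rate $D/\ln D$. The upper bounds hold even if $\lambda$ is smooth and the controller knows its past and all its present derivatives.

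## I. Introduction

An event-triggered controller holds its input constant and uses the state to decide when to change it. If the next update time is computed at the current one, the scheme is called self-triggered [2]. Either scheme needs a *minimal dwell-time*, a uniform lower bound on the time between updates. Most designs establish that some positive dwell-time exists. Here we ask how large it can be, and whether it can exceed the best period of a clock.

For reaction-diffusion PDEs with time-independent coefficients, event-triggered backstepping controllers are given in [3], [4]. Periodic event-triggered and self-triggered versions appear in [5], and performance barriers are used in [6] to lengthen the inter-event times. The work [7] obtains global exponential stability for a PDE-ODE cascade under a lower bound on the Robin coefficient. The work [8] treats abstract time-invariant systems, and exhibits one for which no triggering rule gives both a uniform dwell-time and bounded trajectories. Periodic sampling of boundary feedback is justified for small periods in [9] and, with a redesigned gain, for every period in [10]. Thus a known constant reactivity puts no limit on the dwell-time.

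For time-varying reactivity, [11] schedules the gain by events but applies the input continuously. The closest work is that of Rathnayake and Diagne [1]. For the plant (2) below, they prove a positive dwell-time and exponential convergence under two conditions:

- $|\lambda^{(n)}|\le D^{n+1}n!$ for all $n\in\mathbb N$;
- $q>(D+\varepsilon)/(2\varepsilon)$, where $q$ is the Robin coefficient.

Their gain uses all derivatives of $\lambda$, and the constants from which their dwell-time is derived grow exponentially in $D/\varepsilon$.

In this paper we keep only the bound $|\lambda|\le D$ and allow any real $q$. Let $\tau_{\rm E}(D)$ be the supremal dwell-time of causal stabilizing controllers, and $\tau_{\rm P}(D)$ the supremal period of causal periodic ones. For fixed $\varepsilon$, for $q$ bounded below, and for $D\to\infty$, we prove

$$
\tau_{\rm E}=\frac{3\pi\sqrt\varepsilon}{2}\,\frac{\ln D+O(\ln\ln D)}{D^{3/2}},\qquad
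\tau_{\rm P}=\frac{3\pi\sqrt\varepsilon}{4}\,\frac{\ln D+O(\ln\ln D)}{D^{3/2}}. \tag{1}
$$

Our controller is not a backstepping emulation. It keeps a decaying alternating signal in the input, so that both the size and the time of each jump can correct the state. The order $D^{-3/2}\ln D$ remains optimal if any fixed finite number of the derivative bounds of [1] is imposed. It is not an upper bound on the analytic class of [1], where the past of $\lambda$ determines its future (Remark 2).

Several ideas are borrowed. The balance between unstable eigenvalues and relative input error is familiar from quantized control [12], and the value of event timing from [13]. We use the moment method [14] and the tightened constraints of robust predictive control [15]. Lemma 3 uses the Hermite–Walsh interpolation formula [16] and is analogous to the Coppersmith–Rivlin inequality [17]. Lemma 1 is the Harish-Chandra–Itzykson–Zuber formula [18], [19].

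Section II formulates the problem and collects facts on exponential sums. Section III constructs the controller, Section IV proves the matching upper bounds, and Section V concludes.

*Notation:* $\mathbb N$ includes zero, $u[t]=u(\cdot,t)$, $\|\cdot\|$ is the $L^2(0,1)$ norm, and $a_+=\max\{a,0\}$. We fix $\varepsilon>0$ and $q_0\in\mathbb R$, and let $q\ge q_0$. The positive constants $c,C$, the $O$-terms and the meaning of "$D$ large" depend only on $\varepsilon,q_0$ and, in Section IV, on $r$. Constants $C_D$ may also depend on $D$ and $q$.

## II. Problem Formulation and Preliminaries

The plant is

$$
u_t=\varepsilon u_{xx}+\lambda(t)u,\qquad u_x(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t), \tag{2}
$$

with $x\in(0,1)$ and $u[0]\in L^2(0,1)$.

*Assumption 1:* $\lambda$ is measurable and $|\lambda(t)|\le D$ for all $t\ge0$.

For $r\in\mathbb N$, let $\Lambda_r(D)$ be the set of $C^\infty$ functions with $|\lambda^{(n)}|\le D^{n+1}n!$ for $0\le n\le r$. Its elements satisfy Assumption 1.

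*Definition 1:* A *controller* assigns a right-continuous, piecewise constant input $U$ to each pair $(u[0],\lambda)$.

- It is *causal* if, for the same $u[0]$, two reactivities that agree on $[0,t+\delta]$ for some $\delta>0$ produce inputs that agree on $[0,t]$.
- It has *dwell-time* $\tau$ if, for each of its inputs, the jump times and the time $0$ are pairwise at least $\tau$ apart.
- It is *$\tau$-periodic* if all jump times lie in $\tau\mathbb N$.

We write $\tau_{\rm E}(D)$ for the supremum of the $\tau$ such that some causal controller with dwell-time $\tau$ keeps $\|u[t]\|$ bounded for each $u[0]$ and each $\lambda$ satisfying Assumption 1. The number $\tau_{\rm P}(D)$ is defined in the same way with $\tau$-periodic controllers.

*Remark 1:* Causal controllers include all deterministic triggering rules and feedback laws that use the past of $u$, the past of $\lambda$, and the present derivatives of $\lambda$.

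### A. Well-posedness and modal form

Let $\mu_0<\mu_1<\cdots$ and $\phi_n$ be the eigenvalues and orthonormal eigenfunctions of $-\varepsilon\partial_x^2$ with $\phi'(0)=\phi'(1)+q\phi(1)=0$. By Sturm–Liouville theory,

$$
-C\le\mu_0<\varepsilon\pi^2/4,\qquad \varepsilon\pi^2(n-\tfrac12)^2<\mu_n<\varepsilon\pi^2(n+\tfrac12)^2\quad(n\ge1).
$$

The numbers $b_n=\varepsilon\phi_n(1)$ are nonzero and bounded. The coefficients $u_n(t)=\langle u[t],\phi_n\rangle$ obey

$$
\dot u_n=(\lambda(t)-\mu_n)u_n+b_nU. \tag{3}
$$

Let $U$ be locally bounded. On each bounded time interval, (3) bounds $|u_n(t)|$ by a constant times $|u_n(0)|+(1+n)^{-2}$. Hence $\sum u_n\phi_n\in C^0(\mathbb R_+;L^2(0,1))$, and this is the unique weak solution of (2).

The eigenvalue bounds give

$$
S(D):=\sum_n(D-\mu_n)_+=\frac{2D^{3/2}}{3\pi\sqrt\varepsilon}+O(D),\qquad |S(D\pm\Delta)-S(D)|\le C\Delta\sqrt D \tag{4}
$$

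for large $D$ and $0\le\Delta\le D$.

### B. Exponential sums

Let $\sigma_0,\dots,\sigma_{N-1}$ be distinct positive numbers. Put $L=\sum\sigma_n$, $\bar\sigma=\max\sigma_n$ and $z_n=e^{-\sigma_n}$. Throughout we assume that

$$
L\text{ exceeds a suitable absolute constant},\qquad \bar\sigma\le L^{-3}. \tag{5}
$$

In particular $N\ge L^4$. Let $E_0$ be the real span of the functions $e^{-\sigma_ns}$, and let $E=E_0\oplus\mathbb R$ also contain the constants. Both spaces are translation invariant.

**Lemma 1.** Let $F$ be $E_0$ or $E$, and let $d=\dim F$. There is a smooth, positive, symmetric function $I$ on $\mathbb R^d$ with $|\partial_i\ln I|\le\bar\sigma$ and the following properties.

(i) If $x_1,\dots,x_d$ are distinct, the unique coefficients with $P(s)=\sum_ic_iP(x_i)$ for all $P\in F$ are

$$
c_i=\frac{I(x^{i\to s})}{I(x)}\prod_{l\ne i}\frac{s-x_l}{x_i-x_l}, \tag{6}
$$

where $x^{i\to s}$ is $x$ with $x_i$ replaced by $s$.

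(ii) For any real $x_2,\dots,x_d$, the function $s\mapsto I(s,x_2,\dots,x_d)\prod_{l\ge2}(s-x_l)$ belongs to $F$. If these points are distinct, every element of $F$ vanishing at them is a multiple of this function.

*Proof:* Write the exponential basis of $F$ as $e^{a_ns}$, $1\le n\le d$. The formula of [18], [19] states that

$$
\det(e^{a_nx_i})=\frac{\prod_{n<m}(a_m-a_n)\prod_{i<l}(x_l-x_i)}{\prod_{k=1}^{d-1}k!}\,I(x),\qquad I(x)=\int e^{\sum_{n,i}a_nx_i|V_{ni}|^2}\,dV,
$$

where $dV$ is the Haar probability measure on the $d\times d$ unitary matrices. Since $\sum_n|V_{ni}|^2=1$, we have $|\partial_i\ln I|\le\bar\sigma$. Cramer's rule gives (i). For distinct points, (ii) follows by regarding the determinant as a function of $x_1$ and using (i). Coincident points follow by continuity. ∎

**Lemma 2.** The Blaschke product $B(z)=\prod_n\frac{z_n-z}{1-z_nz}$ has the following properties.

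(i) $|1/B(z)|\le1$ for $|z|\ge1$, with equality for $|z|=1$.

(ii) $|1/B(z)|\le C\min\{e^L,|z|^{-2L}\}$ if $|z|\le1$ and $\operatorname{Re}z\le1/L$.

(iii) $1/B(-y)\ge e^{L-3}$ for $0\le y\le1/L$.

(iv) $|B^{(k)}(z)|\le C_kL^k|1-z|^{-2k}$ for $|z|=1$.

*Proof:* We have

$$
|B(z)|^{-2}=\prod_n\Big(1+\frac{(1-z_n^2)(1-|z|^2)}{|z-z_n|^2}\Big),
$$

which gives (i). In case (ii), $|z-z_n|\ge1-2/L$ and $1-z_n^2\le2\sigma_n$. Hence $-\ln|B|\le(L+5)(1-|z|^2)$, and (ii) follows from $1-|z|^2\le\min\{1,-2\ln|z|\}$. Part (iii) follows from

$$
\ln\frac{1+z_ny}{z_n+y}\ge\sigma_n-y(z_n^{-1}-z_n)\ge\sigma_n(1-3y).
$$

For (iv), use $B'/B=\sum_n\frac{1-z_n^2}{(z-z_n)(1-z_nz)}$. On the unit circle, $|z-z_n|=|1-z_nz|\ge|1-z|/2$. Thus $|(B'/B)^{(k)}|\le C_kL|1-z|^{-k-2}$, and (iv) follows by induction. ∎

The next lemma bounds the cost of recovering an exponential sum from its values on $\mathbb N$. It is proved in Appendix A.

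**Lemma 3.** For each $m\in\mathbb N$ there is $C_m$ with the following property. For every $s\ge-7$ there are real numbers $c_k$ such that $P(s)=\sum_{k\ge0}c_kP(k)$ for all $P\in E$, and

$$
\sum_k(1+k)^m|c_k|\le C_m(L+|s|)^{C_m}\times\begin{cases}e^L,&s<2L,\\ 1,&s\ge2L.\end{cases}
$$

## III. Event-triggered Boundary Control

We construct the periodic controller ($\nu=1$) and the self-triggered controller ($\nu=2$) together. For a constant $A>0$ to be fixed in Lemma 5, let

$$
h=\frac{\nu(\ln D-A\ln\ln D)}{2S(D)},\qquad \omega=\frac D{\ln D},\qquad M=D+2\omega. \tag{7}
$$

Let $N$ be the number of eigenvalues below $M$, and put $\sigma_n=h(M-\mu_n)$ for $n<N$. By (4),

$$
L=hS(M)=\tfrac\nu2(\ln D-A\ln\ln D)+O(1),\qquad \bar\sigma=O(D^{-1/2}\ln D),\qquad N=O(\sqrt D). \tag{8}
$$

These estimates hold for $D$ large in terms of $A$, with constants independent of $A$. For such $D$, condition (5) holds, and $N\le e^L$ if $\nu=2$. Set $T=\lceil2L\rceil+2$. Set $\eta=0$ if $\nu=1$ and $\eta=1/L$ if $\nu=2$.

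The alternating signal is $(-1)^k\rho_k$, where

$$
\sum_{k\ge0}(-1)^k\rho_kz^k=\frac{\prod_n(z_n-z)}{1+z}. \tag{9}
$$

The $\rho_k$ are the partial sums of the coefficients of $\prod_n(z_n+z)$. They are therefore positive, nondecreasing and bounded.

A *plan of stage $j$* is a sequence $(s_k,v_k)_{k\ge j}$ with

$$
|s_k-k|\le\eta\,\frac{(j+T-k)_+}{T},\qquad |v_k-(-1)^k\rho_k|\le\frac{\rho_j}{2(k-j+1)}. \tag{10}
$$

It defines the step function $v(s)=v_k$ on $[s_k,s_{k+1})$, in the scaled time $s=t/h$.

*Definition 2:* Let $t_0=0$. At time $t_j$, consider the pairs consisting of a number $R\ge0$ and a plan of stage $j$ with $s_j=t_j/h$ that satisfy

$$
e^{-\sigma_ns_j}u_n(t_j)+hb_nR\int_{s_j}^\infty v(s)e^{-\sigma_ns}\,ds=0,\qquad 0\le n<N. \tag{11}
$$

Select a pair with the least $R$, breaking ties by any fixed rule, and denote this least value by $R_j$.

1. (The control action) $U(t)=R_jv_j$ for $t\in[t_j,t_{j+1})$.
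2. (The event time) $t_{j+1}=hs_{j+1}$.

The plans with a given $s_j$ form a compact set in the product topology, on which the integrals in (11) are continuous. So the least $R$ exists whenever (11) is feasible. The controller uses only $j$, $t_j$ and $N$ modes of $u[t_j]$.

Moving a jump time gives access to a derivative of the test function. The next lemma shows that this halves the exponent in Lemma 3.

**Lemma 4.** Assume (5) and $N\le e^L$. Let $|s_k-k|\le1/8$ for all $k\in\mathbb N$, with $s_k=k$ for $k\ge T$. For every $s\in[-2,1/8]$ there are real $\alpha_k,\beta_k$ such that

$$
P(s)=\sum_{k\ge0}\alpha_kP(s_k)+\sum_{k=1}^{T-1}\beta_kP'(s_k)\quad\text{for all }P\in E,
$$

$$
\sum_k(1+k)^2|\alpha_k|+\sum_k|\beta_k|\le CL^Ce^{L/2}.
$$

*Proof: Step 1: a mixed lattice.* Apply Lemma 3 to the lattice $\frac32+\frac12\mathbb N$. The exponents become $\sigma_n/2$, and the evaluation point becomes $2s-3\in[-7,0]$. The resulting bound is a power of $L$ times $e^{L/2}$.

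Next, for each half-integer $x>T$, replace $P(x)$ by its representation on $2+\mathbb N$. Since $x-2\ge2L$, Lemma 3 with $m=2$ bounds the cost of this replacement by $C_2(L+x)^{C_2}$. Taking $m\ge\max\{C_2,2\}$ in the first application, we obtain

$$
P(s)=\sum_{x\in X}c_xP(x),\qquad\sum_{x\in X}x^2|c_x|\le\Gamma:=CL^Ce^{L/2}, \tag{12}
$$

where $X=\{\frac32,2,\frac52,\dots,T\}\cup\{T+1,T+2,\dots\}$.

*Step 2: reduction to $N+1$ nodes.* The functionals $P\mapsto\pm P(x)/x^2$, $x\in X$, together with $0$, form a compact subset of the finite-dimensional space $E^*$. Its convex hull is compact, so (12) can be achieved with finite support.

If the support has more than $N+1$ points, the evaluations at these points satisfy a linear relation. Add a multiple of this relation, with the sign that does not increase $\sum x^2|c_x|$, until one coefficient vanishes. Repeating this, and adding nodes if necessary, we obtain (12) on exactly $N+1$ nodes $x_i$. The coefficients $c_i$ are then given by (6).

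*Step 3: moving the nodes.* If $x_i\in\{k+\frac12,k+1\}$ with $1\le k<T$, put $\tilde x_i=s_k$. Otherwise put $\tilde x_i=x_i$. Then $s+\frac34\le\tilde x_i\le x_i$. Each new node occurs at most twice, and distinct new nodes are at least $3/4$ apart.

Let $\tilde c_i$ be the expression (6) at the nodes $\tilde x$, with a vanishing denominator omitted if there is one. We compare it with $c_i$ factor by factor.

- The numerators $|s-x_l|$ do not increase.
- A denominator $|x_i-x_l|$ involving an unmoved node does not decrease.
- For nodes moved to $s_k$ and $s_{k'}$ with $k\ne k'$, we have $|x_i-x_l|/|\tilde x_i-\tilde x_l|\le1+1/|k-k'|$. For fixed $i$, each value of $|k-k'|$ occurs at most four times, so these ratios have product at most $T^4$.
- An omitted denominator originally had modulus $1/2$.
- The total displacement is at most $3T$. So the quotient of the values of $I$ changes by a factor of at most $e^{6T\bar\sigma}\le2$.

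Therefore $|\tilde c_i|\le2T^4|c_i|$.

*Step 4: double nodes.* Split each double node $\xi$ into $\xi$ and $\xi'=\xi+\delta$, apply (6), and let $\delta\to0$. A simple node contributes $\tilde c_iP(\tilde x_i)$ in the limit.

For a pair $\xi,\xi'$, let $\hat x$ list the other nodes and put

$$
w(t)=\prod_l(t-\hat x_l),\qquad J(t)=I(s,t,\hat x),\qquad G(t)=(s-t)w(t)J(t).
$$

By (6), the pair contributes

$$
\frac{(s-\xi)(s-\xi')w(s)J(\xi)J(\xi')}{I(\xi,\xi',\hat x)}\cdot\frac{(P/G)(\xi)-(P/G)(\xi')}{\xi-\xi'}\ \longrightarrow\ \tilde c_i\Big(P'(\xi)-\frac{G'(\xi)}{G(\xi)}P(\xi)\Big).
$$

The separation of the nodes gives

$$
\Big|\frac{G'(\xi)}{G(\xi)}\Big|\le\frac43+\sum_l\frac1{|\xi-\hat x_l|}+\bar\sigma\le C\ln(N+2)\le CL.
$$

We have obtained the required representation, with weighted sum at most $CLT^4\Gamma$. ∎

**Lemma 5.** There are $A$ and $D_0$, depending only on $\varepsilon,q_0$, such that the following holds for $D\ge D_0$ under Assumption 1. Condition (11) is feasible at every stage, and

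$$
R_0\le C_D\|u[0]\|,\qquad R_{j+1}\le e^{-2\omega(t_{j+1}-t_j)}R_j. \tag{13}
$$

*Proof: Step 1: stage zero.* By (9), the plan $s_k=k$, $v_k=(-1)^k\rho_k$ makes all integrals in (11) vanish. The matrix $(z_n^k)_{n,k<N}$ is invertible. So for $R>0$ we can satisfy (11) by changing $v_0,\dots,v_{N-1}$ by at most $C_D\|u[0]\|/R$. This respects (10) when $R$ is a large multiple of $\|u[0]\|$. If $u[0]=0$, take $R=0$.

*Step 2: the error made during one hold.* Let $(R_j,v)$ be the pair selected at stage $j$. On $[s_j,s_{j+1}]$ define

$$
g(s)=\exp\int_{t_j}^{hs}(M-\lambda(t))\,dt.
$$

This function is increasing, with $g(s_j)=1$ and

$$
e^{2\omega(t_{j+1}-t_j)}\le g(s_{j+1})\le1+CDh.
$$

By (3),

$$
\frac{d}{ds}\big[e^{-\sigma_ns}g(s)u_n(hs)\big]=hb_nR_jv_j\,g(s)e^{-\sigma_ns}.
$$

Integrate this identity and use (11). It follows that (11) holds at stage $j+1$, with $R=R_j/g(s_{j+1})$, for any plan $v^+$ of stage $j+1$ that starts at $s_{j+1}$ and satisfies

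$$
\int_{s_{j+1}}^\infty(v^+-v)p\,ds=v_j\,\mathcal D(p)\quad(p\in E_0),\qquad \mathcal D(p):=-\int_{s_j}^{s_{j+1}}(g-1)p\,ds. \tag{14}
$$

It remains to find such a plan.

*Step 3: the linearized problem.* For $P\in E$, integration by parts gives

$$
\mathcal D(P')=\int_{s_j}^{s_{j+1}}\big(P(s)-P(s_{j+1})\big)g'(s)\,ds,\qquad \int_{s_j}^{s_{j+1}}|g'|\le CDh.
$$

Take the nodes $s_k$, $k>j$, of *any* plan of stage $j+1$ starting at $s_{j+1}$. After translating by $j+1$, apply Lemma 3 if $\nu=1$ and Lemma 4 if $\nu=2$. The infimum of the weighted sums over all representations of a functional is a norm on $E^*$, so the bounds can be integrated against $g'$. We get

$$
\mathcal D(P')=\sum_{k>j}\alpha_kP(s_k)+\sum_{k=j+2}^{j+T}\beta_kP'(s_k),
$$

$$
\sum_{k>j}(k-j)^2|\alpha_k|+\sum_k|\beta_k|\le\kappa:=CDhL^Ce^{L/\nu},
$$

with all $\beta_k=0$ if $\nu=1$.

By (7) and (8), $\kappa\le C(\ln D)^{C-A/2}$ with $C$ independent of $A$. Fix $A$, and then $D_0$, so that $\kappa\le1/(2LT)$.

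The choice $P=1$ shows that $\sum\alpha_k=0$. With $e_k=\sum_{i>k}\alpha_i$, summation by parts gives, for $p\in E_0$,

$$
\mathcal D(p)=\sum_{k>j}e_k\int_{s_k}^{s_{k+1}}p\,ds+\sum_{k=j+2}^{j+T}\beta_kp(s_k),\qquad |e_k|\le\frac{\kappa}{(k-j+1)^2}. \tag{15}
$$

*Step 4: the exact correction.* Start from the tail $(s_k,v_k)_{k>j}$ of the selected plan. By (10), it remains a plan of stage $j+1$ under the following changes:

- each $v_k$ changes by at most $\rho_j/(2(k-j+1)^2)$;
- each $s_k$ with $j+2\le k\le j+T$ changes by at most $\eta/T$.

Also $|v_j|\le\frac32\rho_j$, and every plan of stage $j+1$ has $|v_{k-1}-v_k|\ge\rho_j$ for $k\ge j+2$.

Fix an integer $\ell\ge1$ and perform $\ell$ steps. In each step, take (15) at the current nodes. Add $v_je_k/\ell$ to $v_k$, and add $v_j\beta_k/(\ell(v_{k-1}-v_k))$ to $s_k$. The accumulated changes are at most $\frac32\kappa\rho_j/(k-j+1)^2$ for $v_k$ and $\frac32\kappa$ for $s_k$. The nodes do not move if $\nu=1$. By the choice of $\kappa$, every iterate is a plan of stage $j+1$.

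The partial derivatives of $\int vp$ with respect to $v_k$ and $s_k$ are $\int_{s_k}^{s_{k+1}}p$ and $(v_{k-1}-v_k)p(s_k)$. Only finitely many nodes move, and the values are bounded. So for $p=e^{-\sigma_ns}$, each step changes $\int vp$ by $v_j\mathcal D(p)/\ell$, up to an error of at most $C_D\ell^{-2}$.

The last iterate thus satisfies (14) on this basis up to $C_D/\ell$. By compactness, a subsequence converges as $\ell\to\infty$ to a plan satisfying (14) exactly. ∎

**Theorem 1.** Let $A,D_0$ be as in Lemma 5, let $D\ge D_0$ and $q\ge q_0$, and let Assumption 1 hold. For every $u[0]\in L^2(0,1)$, the plant (2) with the controller of Definition 2 has a unique solution in $C^0(\mathbb R_+;L^2(0,1))$, and

$$
\|u[t]\|\le C_D\,e^{-Dt/\ln D}\,\|u[0]\|,\qquad t\ge0,
$$

with $C_D$ independent of $\lambda$. If $\nu=1$, the controller is $h$-periodic, with $h$ given by (7). If $\nu=2$, then

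$$
t_{j+1}-t_j\ge\frac{\ln D-A\ln\ln D-2}{S(D)}\qquad\text{for all }j\in\mathbb N.
$$

*Proof:* Lemma 5 and Section II-A define the solution from one event to the next. By (10), $|t_j-jh|\le\eta h$. This gives $t_j=jh$ for $\nu=1$. For $\nu=2$ it gives $t_{j+1}-t_j\ge h-2h/L\ge h-2/S(D)$, because $L\ge hS(D)$.

By (10), (11) and (13), the numbers $|U(t_j)|$ and $|u_n(t_j)|$, $n<N$, are at most $C_De^{-2\omega t_j}\|u[0]\|$. Each hold is shorter than $2h$, so (3) extends these bounds to all $t$.

For $n\ge N$ we have $\mu_n-D\ge2\omega$, and (3) yields

$$
|u_n(t)|\le e^{-\omega t}\Big(|u_n(0)|+\frac{C_D\|u[0]\|}{\mu_n-D-\omega}\Big).
$$

Summing the squares completes the proof. ∎

**Corollary 1.** For any $\varepsilon>0$, $q\in\mathbb R$, $D>0$ and any prescribed decay rate, one state feedback with a positive minimal dwell-time makes (2) globally exponentially stable at that rate for all $\lambda$ satisfying Assumption 1.

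*Proof:* Apply Theorem 1 with $q_0=q$ and a sufficiently large bound in place of $D$. ∎

## IV. Upper Bounds on the Dwell-Time

We first show that a signal with few sign changes must be large if it is to cancel an early pulse.

**Lemma 6.** Assume (5). Let $f$ be bounded and measurable on $[\frac14,\infty)$, with $\int_{1/4}^\infty fp\,ds=0$ for all $p\in E_0$. Suppose there are $\frac14=\xi_0\le\xi_1\le\cdots\le\infty$ with $\xi_i\ge i+\frac14$ and $(-1)^if\ge0$ on $(\xi_i,\xi_{i+1})$. Then

$$
\int_{1/4}^{1/2}f\,ds\le CL^2e^{-L}\sup_{s\ge1}|f(s)|.
$$

*Proof:* We may assume that the left side is positive. Write $\mathcal F(p)=\int_{1/4}^{1/2}fp\,ds$.

*Step 1: a test function.* Let

$$
p_0(s)=-\sum_n\operatorname*{Res}_{z=z_n}\frac{z^{s-1}(1-z^2)^4}{B(z)}.
$$

Then $p_0\in E_0$. For $s>0$, integration around the unit disc slit along $[-1,0]$ gives $p_0(s)=\pi^{-1}\sin(\pi s)Q(s)-Z(s)$, where

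$$
Q(s)=\int_0^1\frac{y^{s-1}(1-y^2)^4}{B(-y)}\,dy,\qquad Z(s)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{is\theta}\frac{(1-e^{2i\theta})^4}{B(e^{i\theta})}\,d\theta.
$$

We have $|Z|\le16$. On the circle $1/B=\overline B$, so two integrations by parts and Lemma 2(iv) give $|Z(s)|\le CL^2/s^2$.

The function $Q$ is positive and decreasing. Lemma 2(iii) gives $Q(s)\ge ce^L/L$ for $s\le1$. Lemma 2(ii) gives $Q(s)\le Cs^{-5}$ for $s\ge4L$. In particular,

$$
p_0\ge ce^L/L\quad\text{on }[\tfrac14,\tfrac12]. \tag{16}
$$

Let $K$ be the largest integer with $Q(K+\frac14)\ge100$, and put $\bar s=K+\frac54$. Then $0\le K\le4L$. Since $100/(\pi\sqrt2)>16$, the number $p_0(i+\frac14)$ has sign $(-1)^i$ for $0\le i\le K$. So $p_0$ has zeros $\frac12<a_1<\dots<a_K$ with $a_i<i+\frac14$.

On $[\bar s,\infty)$ we have $|p_0|\le48$, and on $[4L,\infty)$ we have $|p_0|\le CL^2/s^2$. Therefore

$$
\int_{\bar s}^\infty|p_0|\,ds\le CL. \tag{17}
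$$

*Step 2: making all zeros real.* Let $p_1$ minimize $\int_{\bar s}^\infty|p|$ among the $p\in E_0$ with $\mathcal F(p)=\mathcal F(p_0)$ and $p(a_1)=\dots=p(a_K)=0$.

Suppose that $p_1$ has only $m\le N-2-K$ sign changes in $(\bar s,\infty)$. Choose $0\ne\psi\in E_0$ with $\mathcal F(\psi)=0$ that vanishes at the $a_i$, at these $m$ points, and at $N-2-K-m$ distinct negative points. This is possible because these are $N-1$ linear conditions.

The condition $\mathcal F(\psi)=0$ forces one more zero in $[\frac14,\frac12]$. By Lemma 1(ii), these $N-1$ zeros are simple and $\psi$ has no others. Thus $\psi p_1$ has constant sign on $(\bar s,\infty)$. The derivative of $\int_{\bar s}^\infty|p_1+\delta\psi|$ at $\delta=0$ is then nonzero, which contradicts minimality.

So $p_1$ has $N-1-K$ further zeros $a'_l>\bar s$. By Lemma 1(ii),

$$
p_1(s)=\gamma\,I(s,a,a')\prod_i(s-a_i)\prod_l(s-a'_l)
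$$

for a constant $\gamma$. Since $\mathcal F(p_1)>0$, the function $p_1$ is positive on $[\frac14,\frac12]$.

*Step 3: matching the signs of $f$.* Define $p_2\in E_0$ by replacing each $a_i$ in this formula by $\min\{\xi_i,\bar s\}\ge a_i$. Since $\xi_{K+1}\ge\bar s$, we have $fp_2\ge0$ almost everywhere on $[\frac14,\bar s]$.

The factor $I$ changes by a ratio between $e^{-K\bar s\bar\sigma}\ge\frac12$ and $e^{K\bar s\bar\sigma}\le2$. Each factor $|s-a_i|$ increases for $s\le\frac12$ and decreases for $s\ge\bar s$. Hence $p_2\ge p_1/2$ on $[\frac14,\frac12]$, and $|p_2|\le2|p_1|$ on $[\bar s,\infty)$. It follows that

$$
0=\int_{1/4}^\infty fp_2\,ds\ge\tfrac12\mathcal F(p_0)-2\sup_{s\ge1}|f(s)|\int_{\bar s}^\infty|p_0|\,ds.
$$

The lemma follows from (16) and (17). ∎

**Theorem 2.** Fix $r\in\mathbb N$. Let $D$ be large in terms of $\varepsilon,q_0,r$, let $q\ge q_0$, and set

$$
h=\frac{(r+1)\ln D+6\ln\ln D}{2S(D)}.
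$$

Consider a causal controller that either has dwell-time $\tau\ge2h$ or is $\tau$-periodic with $\tau\ge h$. Then there is $\lambda\in\Lambda_r(D)$ for which the solution with $u[0]=\phi_0$ is unbounded in $L^2(0,1)$.

*Proof:* Suppose that this solution is bounded for each $\lambda\in\Lambda_r(D)$. Each corresponding input is then bounded too, as one sees by integrating (3) with $n=0$ over the first $\tau$ time units of each hold.

Put $\Delta=D/\ln D$ and $\lambda_*=D-\Delta$. Use the exponents $\sigma_n=h(\lambda_*-\mu_n)$ for the $n$ with $\mu_n<\lambda_*$. They satisfy (5), and (4) gives

$$
L=\tfrac{r+1}2\ln D+3\ln\ln D+O(1). \tag{18}
$$

Fix a nonzero smooth function $\chi_0\ge0$ with compact support in $(0,\frac14)$ whose derivatives of order at most $r+1$ are bounded by $1$. Put

$$
\chi(t)=\Delta h(Dh)^r\chi_0(t/h).
$$

Since $Dh\le1$, we have $|\chi^{(n+1)}|\le\Delta D^n$ for $0\le n\le r$. So subtracting disjointly supported translates of $\chi'$ from $\lambda_*$ gives an element of $\Lambda_r(D)$.

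*Step 1: doubling the input.* Let $\lambda$ be of this form, with $\lambda=\lambda_*$ on $[t^*,\infty)$, and let $U$ be its input. Assume that $t^*$ is $0$ or a jump time of $U$, and that $U(t^*)\neq0$. Let $\tilde\lambda=\lambda-\chi'(\cdot-t^*)$, with input $\tilde U$.

By causality the two inputs agree on $[0,t^*]$. Hence the states agree at $t^*$, and both inputs equal $U(t^*)$ on $[t^*,t^*+\tau)$. Both solutions are bounded, so (3) gives, whenever $\mu_n<\lambda_*$,

$$
-\frac{u_n(t^*)}{b_n}=\int_0^\infty e^{-(\lambda_*-\mu_n)t}\,U(t^*+t)\,dt=\int_0^\infty e^{-(\lambda_*-\mu_n)t}e^{\chi(t)}\,\tilde U(t^*+t)\,dt.
$$

Therefore the function

$$
f\big(\tfrac14+\tfrac th\big)=\frac{e^{\chi(t)}\tilde U(t^*+t)-U(t^*+t)}{U(t^*)},\qquad t\ge0,
$$

annihilates $E_0$. For $t<\tau$ it equals $e^{\chi}-1\ge\chi\ge0$. Afterwards it can change sign only where $U$ or $\tilde U$ jumps.

For a controller with dwell-time $\tau$, the $i$-th such jump occurs at $t\ge\lceil i/2\rceil\tau\ge ih$. For a $\tau$-periodic controller the two inputs share one grid, so it occurs at $t\ge i\tau\ge ih$. In both cases Lemma 6 applies. Using $\Delta h(Dh)^r\ge cD^{-(r+1)/2}$ and (18), we obtain

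$$
\sup_{s\ge1}|f|\ge cD^{-(r+1)/2}L^{-2}e^L\ge c\ln D>4.
$$

So one of $U,\tilde U$ takes a value of modulus greater than $2|U(t^*)|$ at one of its jump times $t^{**}\ge t^*+\tau$. The corresponding reactivity equals $\lambda_*$ on $[t^{**},\infty)$.

*Step 2: iteration.* Start with $\lambda_0\equiv\lambda_*$. Its input is not identically zero, because the mode $\phi_0$ is unstable. Step 1 then produces reactivities $\lambda_i$ and times $t_i^*\to\infty$ whose inputs satisfy $|U_i(t_i^*)|\ge2^i|U_0(t_0^*)|>0$.

The $\lambda_i$ converge to some $\lambda_\infty\in\Lambda_r(D)$ that agrees with $\lambda_i$ on a neighborhood of $[0,t_i^*]$. By causality, the input for $\lambda_\infty$ takes all the values $U_i(t_i^*)$. It is therefore unbounded, a contradiction. ∎

**Theorem 3.** Fix $\varepsilon>0$ and $q_0\in\mathbb R$. As $D\to\infty$, the asymptotics (1) hold uniformly in $q\ge q_0$. In particular, $\tau_{\rm E}(D)/\tau_{\rm P}(D)\to2$.

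*Proof:* Theorem 1 and Theorem 2 with $r=0$ give

$$
S(D)\tau_{\rm E}=\ln D+O(\ln\ln D),\qquad S(D)\tau_{\rm P}=\tfrac12\ln D+O(\ln\ln D).
$$

Now use (4). ∎

The same proof shows that (1) is unchanged if boundedness in Definition 1 is replaced by global exponential stability. If the class of reactivities is reduced to $\Lambda_r(D)$ with $r\ge1$ fixed, Theorems 1 and 2 place each supremum between $1-o(1)$ and $r+1+o(1)$ times its value in (1). We do not determine the constant in that case.

*Remark 2:* The limit on the dwell-time disappears if the future of $\lambda$ is known. For any $\tau>0$ and any $N$, consider the matrix

$$
\Big(\int_{k\tau}^{(k+1)\tau}e^{\mu_nt-\int_0^t\lambda}\,dt\Big)_{n,k<N}.
$$

It is invertible, since otherwise a nonzero sum of $N$ real exponentials would have $N$ real zeros. Thus $N$ holds of length $\tau$ cancel the first $N$ modes, and with $U=0$ afterwards the state decays at rate at least $\mu_N-D$. On the analytic class of [1] this input is causal in the sense of Definition 1, because the derivatives of $\lambda$ at $0$ determine $\lambda$. So Theorem 2 does not extend to that class.

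## V. Conclusion

We have determined, for large $D$, the best dwell-time for causal Robin boundary control of a reaction-diffusion equation whose reactivity is only known to satisfy $|\lambda(t)|\le D$. It has order $\sqrt\varepsilon\,D^{-3/2}\ln D$, and state-dependent update times asymptotically double what a periodic clock allows. The controller gives global exponential stability without regularity of $\lambda$ and without a large Robin coefficient. We have not optimized its overshoot constant $C_D$ or studied its computational cost.

## Appendix A: Proof of Lemma 3

Put $l=m+2$, $\varrho=1/(4(L+|s|))$, and

$$
W(z)=(1-z)^{2l}B(z),\qquad H(z)=z^s/W(z).
$$

By Lemma 2(iv), the derivatives of $W$ of order at most $l$ are bounded by $C_mL^l$ on the unit circle.

The function $H$ is meromorphic in $\operatorname{Re}z>0$, with poles only at $1$ and at the $z_n$. Let $\Pi$ be the sum of its principal parts, and let $\Phi=W\Pi$. Then $\Phi$ is a real rational function with no pole in the closed unit disc. Write $\Phi(z)=\sum c_kz^k$.

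The difference $z^s-\Phi=W(H-\Pi)$ vanishes at $1$ and at each $z_n$. This is exactly the identity $P(s)=\sum c_kP(k)$ for $P\in E$.

To estimate $\Phi$, consider the domains

$$
\Omega_1=\{\operatorname{Re}\zeta>3\varrho,\ |\zeta|<1+\varrho\},\qquad\Omega_2=\{\operatorname{Re}\zeta>\varrho,\ |\zeta|<1+3\varrho\}.
$$

Both contain all poles of $H$. On their boundaries, $|\zeta|\ge\varrho$ and $|1-\zeta|\ge\varrho$. At boundary points with $|\zeta|\ge1$ we have $|\zeta|^s\le e$, and at the other boundary points $\operatorname{Re}\zeta\le1/L$. Lemma 2(i) and (ii) therefore give

$$
|H|\le C\varrho^{-2l-7}\Theta\quad\text{on }\partial\Omega_1\cup\partial\Omega_2,
$$

where $\Theta=e^L$ if $s<2L$ and $\Theta=1$ if $s\ge2L$.

For $|z|=1$, Cauchy's formula gives

$$
\Phi(z)=\frac{W(z)}{2\pi i}\oint_{\partial\Omega_1}\frac{H(\zeta)}{z-\zeta}\,d\zeta\qquad\text{if }\operatorname{Re}z\le2\varrho,
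$$

$$
\Phi(z)=z^s-\frac{W(z)}{2\pi i}\oint_{\partial\Omega_2}\frac{H(\zeta)}{\zeta-z}\,d\zeta\qquad\text{if }\operatorname{Re}z>2\varrho.
$$

In each case $z$ is at distance at least $\varrho$ from the contour, and the formula holds in a neighborhood of $z$. Differentiating shows that the derivatives of $\Phi$ of order at most $l$ are bounded by $C_m\varrho^{-C_m}\Theta$ on the unit circle. Hence

$$
|c_k|\le C_m\varrho^{-C_m}\Theta\,(1+k)^{-m-2},
$$

and summation proves the lemma. ∎

## References

[1] B. Rathnayake and M. Diagne, "Event-triggered boundary control of a class of reaction-diffusion PDEs with time-dependent reactivity," arXiv:2304.13322, 2023.

[2] W. P. M. H. Heemels, K. H. Johansson, and P. Tabuada, "An introduction to event-triggered and self-triggered control," *Proc. IEEE Conf. Decision and Control*, 2012.

[3] N. Espitia, I. Karafyllis, and M. Krstic, "Event-triggered boundary control of constant-parameter reaction-diffusion PDEs: a small-gain approach," arXiv:1909.10472, 2019.

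[4] B. Rathnayake, M. Diagne, N. Espitia, and I. Karafyllis, "Observer-based event-triggered boundary control of a class of reaction-diffusion PDEs," arXiv:2009.11936, 2020.

[5] B. Rathnayake and M. Diagne, "Observer-based periodic event-triggered and self-triggered boundary control of a class of parabolic PDEs," arXiv:2312.01313, 2023.

[6] B. Rathnayake, M. Diagne, J. Cortés, and M. Krstic, "Performance-barrier event-triggered control of a class of reaction-diffusion PDEs," arXiv:2407.08178, 2024.

[7] H. Yuan, J. Wang, and M. Diagne, "Switched event-triggered adaptive control of reaction-diffusion PDE-ODE with neural operator implementation," arXiv:2606.02114, 2026.

[8] N. Baloul, L. Baudouin, S. Ervedoza, T. Liard, and P. Lissy, "Observer-based event-triggered control of infinite-dimensional linear systems," arXiv:2610.37069, 2026.

[9] I. Karafyllis and M. Krstic, "Sampled-data boundary feedback control of 1-D parabolic PDEs," *Automatica*, vol. 87, 2018.

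[10] H. Liu, "Boundary sampled-data feedback stabilization for parabolic equations," arXiv:1908.03100, 2019.

[11] I. Karafyllis, N. Espitia, and M. Krstic, "Event-triggered gain scheduling of reaction-diffusion PDEs," arXiv:2005.13945, 2020.

[12] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Automat. Control*, vol. 46, 2001.

[13] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," *IEEE Trans. Automat. Control*, vol. 65, 2020.

[14] H. O. Fattorini and D. L. Russell, "Exact controllability theorems for linear parabolic equations in one space dimension," *Arch. Rational Mech. Anal.*, vol. 43, 1971.

[15] L. Chisci, J. A. Rossiter, and G. Zappa, "Systems with persistent disturbances: predictive control with restricted constraints," *Automatica*, vol. 37, 2001.

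[16] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society, 1935.

[17] D. Coppersmith and T. J. Rivlin, "The growth of polynomials bounded at equally spaced points," *SIAM J. Math. Anal.*, vol. 23, 1992.

[18] Harish-Chandra, "Differential operators on a semisimple Lie algebra," *Amer. J. Math.*, vol. 79, 1957.

[19] C. Itzykson and J.-B. Zuber, "The planar approximation. II," *J. Math. Phys.*, vol. 21, 1980.
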